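# Blind Cohorts: Client Sampling without the Optimum Has Critical Dimension Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic proximal point method with arbitrary sampling (SPPM-AS) needs no smoothness, and its guarantee improves when cohorts have small gradient variance at the optimum. The best sampling thus depends on the point that training is meant to find. We ask what can be gained by a designer who knows every client's loss but not the regularizer they share. For convex Lipschitz losses on $\mathbb R^d$, the worst-case answer changes at $d=5$. For $d\ge5$, no such sampling improves the convergence neighborhood of uniform sampling by more than an absolute constant. For $d\le4$, every population admits one that improves on the uniform rate by a power of the cohort size. Block sampling can deliver this gain, while stratified sampling fails already for $d=2$. For smooth losses we determine the minimax variance at the optimum, up to constants in every fixed dimension $d\ge3$.

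## 1 Introduction

In cross-device federated learning, a server contacts a small *cohort* of clients at a time in order to solve
$$
\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i=h_i+r. \tag{1}
$$
Here $h_i$ is the loss of client $i$ and $r$ is a shared regularizer. Yi et al. (2024) analyze SPPM-AS, which takes one proximal step on each sampled cohort. They recommend stratified sampling, in which the clients are clustered and one is drawn from each cluster. Their optimal clustering is defined through the gradients at the minimizer $x_\star$. Since $x_\star$ is unavailable, their experiments cluster the clients' features instead.

This substitution raises a question: *if we know exactly how the clients differ, but not where the optimum is, can we still choose better cohorts than uniform ones?*

To make it precise, we call a sampling *oblivious* if it may depend on all of $h_1,\dots,h_n$ but not on $r$. The designer then knows every difference $f_i-f_j$. This covers clustering by features and clustering by gradient differences at prescribed points. It also describes a sampling that is built once and reused with different reference models or constraints.

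Our *contributions* are the following.

- We find, up to constants, the threshold in cohort size and stepsize at which oblivious sampling starts to beat uniform sampling. It can be crossed exactly when $d\le4$ (Theorem 1). The result concerns the actual error of SPPM-AS.
- We show that oblivious stratified sampling has no worst-case gain for any $d\ge2$ (Theorem 2). For $d\le4$, block sampling does gain, which reverses the recommended order of the two.
- For smooth losses, we determine the minimax variance at the optimum (Theorem 5). Without a bound on smoothness, this variance cannot be improved for any $d\ge2$. The gain in Theorem 1 therefore needs a different convergence analysis (Lemma 4).

## 2 Method

Throughout, $d\ge2$, the cohort size is $\tau\ge1$, and $n\ge4\tau$. We write $h=\frac1n\sum_i h_i$. Positive constants $c,C$ depend only on $d$ and may change from line to line.

**Assumption 1.** Each $h_i:\mathbb R^d\to\mathbb R$ is convex, differentiable and $G$-Lipschitz.

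**Assumption 2.** The function $r$ is differentiable and $\mu$-strongly convex, and $\|x_\star\|\le R$, where $R\ge G/\mu$.

Logistic regression with $r=\frac\mu2\|x\|^2$ satisfies both assumptions with $R=G/\mu$. Smoothness is not assumed until Section 3.

### 2.1 Oblivious Samplings

A sampling $\mathcal S$ is the law of a random set $S\subseteq[n]$ with $p_i:=\operatorname{Prob}(i\in S)>0$. Given a stepsize $\gamma>0$, SPPM-AS draws independent $S_t\sim\mathcal S$ and sets
$$
x_{t+1}=\operatorname{prox}_{\gamma f_{S_t}}(x_t),\qquad f_S:=\sum_{i\in S}\frac{f_i}{np_i}. \tag{2}
$$

We call $\mathcal S$ *admissible* if, almost surely, $|S|\le\tau$ and $\sum_{i\in S}1/(np_i)=1$. The last sum always has mean one. The condition thus selects the samplings with the best contraction factor in the analysis of Yi et al., namely $\mu_{\rm AS}=\mu$ in their notation. Their Theorem 1 then reads
$$
\mathbb E\|x_t-x_\star\|^2\le\frac{\|x_0-x_\star\|^2}{(1+\gamma\mu)^{2t}}+\frac{\gamma\sigma_\star^2}{\gamma\mu^2+2\mu},\qquad \sigma_\star^2:=\mathbb E\|\nabla f_S(x_\star)\|^2. \tag{3}
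$$

The *neighborhood* is $\mathcal N:=\limsup_{t}\mathbb E\|x_t-x_\star\|^2$. It does not depend on $x_0$, because every step is a strict contraction. We study
$$
\mathcal N_\star:=\sup_{h_1,\dots,h_n}\ \inf_{\mathcal S\text{ admissible}}\ \sup_{r}\ \mathcal N ,
$$
with the suprema taken under Assumptions 1 and 2. Define
$$
\bar\gamma:=\frac{\gamma}{1+\gamma\mu},\qquad \theta:=\frac{R}{\bar\gamma G}\ge1,\qquad \mathcal N_0:=\frac{\bar\gamma G^2}{\mu\tau}.
$$
The benchmark $\mathcal N_0$ is, up to absolute constants, the worst-case neighborhood of uniform sampling (Section 2.3).

### 2.2 Main Result

**Theorem 1 (Critical dimension).** *Let $\Lambda:=\min\{1,\ \theta^{2d-2}\,\tau^{d-5}\}$. For every $\gamma>0$,*
$$
c\,\Lambda^{\frac1{2d}}\ \le\ \frac{\mathcal N_\star}{\mathcal N_0}\ \le\ C\,\Lambda^{\frac1{3d+1}}.
$$
*For $d\ge5$ we have $\Lambda=1$, and the constants are absolute. If $\Lambda<1$ and $n/\tau$ is a power of two, a block sampling achieves the upper bound. If $\gamma\ge1/\mu$, the lower bound needs only regularizers of the form $\frac\mu2\|x-x_{\rm ref}\|^2$.*

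**Reading the theorem.** The same parameter controls both bounds, so $\mathcal N_\star/\mathcal N_0\to0$ if and only if $\Lambda\to0$. For $d\ge5$ this never happens. For $d\le4$ it happens exactly when $\tau$ grows faster than $\theta^{2(d-1)/(5-d)}$. Beyond this threshold both bounds are polynomial, but their exponents do not match.

**Why five.** The following count is informal. A uniform cohort perturbs a step by about $\delta=\bar\gamma G/\sqrt\tau$. A convex Lipschitz function can choose its slope independently on about $(R/\delta)^{(d-1)/2}$ plates of thickness $\delta$ and width $\sqrt{R\delta}$. Any of them may contain $x_\star$, and a cohort can be balanced on only about $\tau$ of them. The number of plates grows like $\tau^{(d-1)/4}$, which reaches $\tau$ at $d=5$.

**Large stepsizes.** For $R=G/\mu$ and $\gamma\ge1/\mu$, the worst-case neighborhoods have the following orders, in units of $R^2$.

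| Sampling | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|
| Uniform, or best oblivious stratified | $\tau^{-1}$ | $\tau^{-1}$ | $\tau^{-1}$ | $\tau^{-1}$ |
| Best oblivious, upper bound | $\tau^{-10/7}$ | $\tau^{-6/5}$ | $\tau^{-14/13}$ | $\tau^{-1}$ |
| Best oblivious, lower bound | $\tau^{-7/4}$ | $\tau^{-4/3}$ | $\tau^{-9/8}$ | $\tau^{-1}$ |

**The value of knowing the optimum.** Given $x_\star$, balanced sampling (Deville and Tillé, 2004) achieves $\sigma_\star^2\le(d+1)^2G^2/\tau^2$. For fixed $d\ge5$, not knowing $x_\star$ therefore costs a factor of order at least $\tau$.

### 2.3 Sampling Examples

**Nice sampling.** Here $S$ is a uniform subset of size $\tau$. Then $\sigma_\star^2\le G^2/\tau$, and (3) gives $\mathcal N\le\mathcal N_0$. Linear losses $\pm G\langle e_1,x\rangle$ in nearly equal numbers, with $r=\frac\mu2\|x\|^2$, attain this order.

**Stratified sampling.** Partition $[n]$ into at most $\tau$ clusters of arbitrary sizes, and draw one client uniformly from each, independently.

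**Theorem 2 (Oblivious clustering has no worst-case gain).** *There is an absolute constant $c>0$ with the following property. For every $d\ge2$ and $\gamma>0$, there are losses satisfying Assumption 1 such that every stratified sampling has $\mathcal N\ge c\,\mathcal N_0$ for some $r$ satisfying Assumption 2.*

**Block sampling.** Partition $[n]$ into blocks of size $\tau$ and draw one block uniformly. We build the blocks so that the error $\Delta_S:=f_S-f$ has small increments everywhere. For an admissible sampling, $\Delta_S$ does not depend on $r$.

**Lemma 3 (Cohorts with balanced increments).** *Let Assumption 1 hold, let $0<\delta\le R$, and put $\beta=\frac{d-1}{2d+2}$. There is an admissible oblivious sampling, with $|S|=\tau$ and $p_i=\tau/n$, all of whose cohorts satisfy*
$$
|\Delta_S(x)-\Delta_S(y)|\le\eta\,(\|x-y\|+\delta)\quad\text{whenever }\|x\|,\|y\|\le3R, \tag{4}
$$
*with $\eta=CG(R/\delta)^\beta\tau^{\beta-1}$. If $n/\tau$ is a power of two, it can be taken to be a block sampling.*

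**Lemma 4 (Increments replace the variance).** *Let Assumptions 1 and 2 hold, and let $\|x_0\|\le R$. If an admissible sampling satisfies (4), then (3) holds with $\sigma_\star^2$ replaced by $\eta^2+2\eta\delta/\bar\gamma$.*

Lemma 4 does not involve the dimension. The upper bound of Theorem 1 therefore also holds for models of any size whose losses depend on $x$ only through its projection onto a common $d$-dimensional subspace.

## 3 Smooth Clients

Suppose now that each $h_i$ is also $L$-smooth, and let $\kappa:=LR/G\ge1$. Define $\mathcal V_\star$ like $\mathcal N_\star$, over this smaller class of losses and with $\sigma_\star^2$ in place of $\mathcal N$. This is the criterion by which Yi et al. compare samplings.

**Theorem 5 (Minimax oblivious variance).** *For $d\ge3$, up to constants depending only on $d$,*
$$
\mathcal V_\star\asymp\frac{G^2}{\tau}\times
\begin{cases}
1, & \tau\le\kappa^{(d-1)/2},\\[2pt]
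(\kappa^{d-1}/\tau^2)^{1/(d+1)}, & \kappa^{(d-1)/2}\le\tau\le\kappa^d,\\[2pt]
\kappa\,\tau^{-2/d}, & \tau\ge\kappa^d.
\end{cases}
$$
*The same holds for $d=2$, except that the upper bound in the last regime has an extra factor $\log^2(2\tau)$.*

**When design pays off.** A grid on which all gradients are resolved has about $\kappa^d$ points. Convexity lets the gain begin much earlier, at cohort size $\kappa^{(d-1)/2}$.

**The variance misses the nonsmooth gain.** Letting $\kappa\to\infty$ shows that the minimax variance under Assumption 1 alone has order $G^2/\tau$ for every $d\ge2$. Thus (3) cannot certify any oblivious gain over that class, although Theorem 1 gives a polynomial one for $d\le4$.

## 4 Conclusion

Without smoothness or knowledge of the optimum, cohort design improves the worst-case neighborhood of SPPM-AS only below dimension five, and stratification does not achieve this improvement. These worst-case results are consistent with the gains that Yi et al. observe on well-clustered data. Our constructions use full access to the losses, and we do not account for the cost of building the cohorts. The exact exponent in Theorem 1 for $d\in\{2,3,4\}$ remains open, as does the power of samplings that adapt to the iterates.

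## References

- F. Areces, J. Duchi, M. Sommers. Finding a stationary point of a stochastic convex problem. arXiv:2607.06883, 2026.
- R. Bardenet, S. Ghosh, M. Lin. Determinantal point processes based on orthogonal polynomials for sampling minibatches in SGD. arXiv:2112.06007, 2021.
- J. Beck, W. Chen. *Irregularities of Distribution*. Cambridge University Press, 1987.
- E. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.*, 1976.
- J.-C. Deville, Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika*, 2004.
- R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.
- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.
- Y. Fraboni, R. Vidal, L. Kameni, M. Lorenzi. Clustered sampling: low-variance and improved representativity for clients selection in federated learning. arXiv:2105.05883, 2021.
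- Z. Karnin, E. Liberty. Discrepancy, coresets, and sketches in machine learning. *COLT*, 2019.
- L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 1986.
- S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. arXiv:1203.5747, 2012.
- J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.*, 1995.
- G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.
- P. Richtárik, A. Sadiev, Y. Demidovich. A unified theory of stochastic proximal point methods without smoothness. arXiv:2405.15941, 2024.
- H.-S. Tran, P. Gupta, R. Bardenet, S. Ghosh. State-of-art minibatches via novel DPP kernels: discretization, wavelets, and rough objectives. arXiv:2605.13127, 2026a.
- H.-S. Tran, P. Gupta, S. Ghosh. Determinantal sampling on general spaces: fast approximation via diffusion geometry. arXiv:2607.06644, 2026b.
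- V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.
- K. Yi, T. Kharisov, I. Sokolov, P. Richtárik. Cohort squeeze: beyond a single communication round per cohort in cross-device federated learning. arXiv:2406.01115, 2024.
- P. Zhao, T. Zhang. Accelerating minibatch stochastic gradient descent using stratified sampling. arXiv:1405.3080, 2014.

## A Related Work

### A.1 Client and Minibatch Sampling

Yi et al. (2024) and Richtárik et al. (2024) analyze SPPM-AS through the variance at $x_\star$. Clustering-based sampling appears earlier in Zhao and Zhang (2014) and Fraboni et al. (2021).

The closest positive results are determinantal minibatches. Bardenet et al. (2021) obtain variance of order $\tau^{-1-1/d'}$ for data in dimension $d'$. Tran et al. (2026a,b) treat rougher objectives and more general data spaces. Karnin and Liberty (2019) build small coresets for analytic functions of inner products.

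These results exploit how a loss depends on a finite-dimensional data point. A federated client holds a whole dataset, and our clients range over all convex Lipschitz functions. We know of no earlier minimax result for sampling over this class.

### A.2 Discrepancy and Convex Geometry

Lemma 7 is a standard combination of chaining with partial coloring (Matoušek, 1995; Lovett and Meka, 2012) and binary rounding (Lovász et al., 1986). We prove the version we need. Lemma 6 uses the parametrization of Minty (1962). The exponent $(d-1)/2$ is familiar from the entropy of convex bodies (Dudley, 1974; Bronshtein, 1976).

Maxima of affine functions carrying independent bits are used by Feldman (2016) and, in the plane, by Areces et al. (2026). Our proof adds a sector that turns sampling noise into outward drift. The Fourier step in Section B.6 follows the method presented by Beck and Chen (1987).

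## B Proofs

Replace each loss and the regularizer by their rescalings $h_i(Rx)/(GR)$ and $r(Rx)/(GR)$, and replace $\gamma$ by $\gamma G/R$. We may then assume $G=R=1$, so that $\mu\ge1$ and $\theta=1/\bar\gamma$.

### B.1 Facts Used in the Proofs

**Fact 1 (Proximal maps).** If $F$ is differentiable and $\mu$-strongly convex, then $\operatorname{prox}_{\gamma F}$ is $(1+\gamma\mu)^{-1}$-Lipschitz and maps $x+\gamma\nabla F(x)$ to $x$.

**Fact 2 (Lovett and Meka, 2012, Theorem 4).** Let $u\in[-1,1]^m$, $v_j\in\mathbb R^m$ and $c_j\ge0$, with $\sum_je^{-c_j^2/16}\le m/16$. Then some $u'\in[-1,1]^m$ has at least $m/2$ coordinates in $\{\pm1\}$ and satisfies $|\langle u'-u,v_j\rangle|\le c_j\|v_j\|$ for all $j$.

The published statement has finitely many constraints and an arbitrarily small tolerance on the coordinates. This form, with countably many constraints, follows by compactness.

**Fact 3 (Vapnik and Chervonenkis, 1971).** For every distribution on $\mathbb R^k$, some multiset of $O(k)$ points from its support approximates the probability of every halfspace to within $1/32$.

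**Fact 4 (Paley–Zygmund).** If $0<\mathbb EZ^4<\infty$, then $\operatorname{Prob}(Z^2\ge\frac14\mathbb EZ^2)\ge\frac9{16}(\mathbb EZ^2)^2/\mathbb EZ^4$.

### B.2 Covering and Rounding

For nonempty $I\subseteq[n]$ and $g\in\mathbb R^n$, write $\|g\|_I^2=|I|^{-1}\sum_{i\in I}g_i^2$.

**Lemma 6.** *Let $H_1,\dots,H_n$ be convex, differentiable and $1$-Lipschitz on $\mathbb R^d$. Suppose each $g_i=\partial_dH_i$ is $\kappa$-Lipschitz in the last coordinate, where $\kappa\ge1$. For every nonempty $I$ and $0<\epsilon\le1$, the set $\{g(x):x\in[-1,1]^d\}\subset\mathbb R^n$ is covered by*
$$
C\min\{\kappa^{d/2}\epsilon^{-d},\ \kappa^{(d-1)/2}\epsilon^{-d-1}\}
$$
*balls of radius $\epsilon$ in $\|\cdot\|_I$.*

*Proof.* The function $H_i-\langle\nabla H_i(x),\cdot\rangle$ is minimized at $x$. Taking a gradient step from $x'$ in the last coordinate, with stepsize $1/\kappa$, gives
$$
H_i(x')-H_i(x)-\langle\nabla H_i(x),x'-x\rangle\ge\frac{(g_i(x')-g_i(x))^2}{2\kappa}.
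$$
Add the same inequality with $x$ and $x'$ exchanged, average over $I$, and use $\langle a,b\rangle\le\frac14\|a+b\|^2$. With $\Psi(x)=x+|I|^{-1}\sum_{i\in I}\nabla H_i(x)$, we obtain
$$
\|g(x)-g(x')\|_I^2\le\frac\kappa4\|\Psi(x)-\Psi(x')\|^2\qquad\text{for all }x,x'\in\mathbb R^d. \tag{5}
$$
Since $\Psi$ maps the cube into $[-2,2]^d$, the first bound follows.

Along a line parallel to $e_d$, every $g_i$ is nondecreasing with values in $[-1,1]$. Two points of such a line therefore satisfy
$$
\|g(x)-g(x')\|_I^2\le\frac2{|I|}\sum_{i\in I}|g_i(x)-g_i(x')|\le2|\Psi_d(x)-\Psi_d(x')|.
$$
On this line, $\Psi_d$ is continuous, increasing and onto $\mathbb R$. Move each $x$ in the cube along its line to the point $\tilde x$ at which $\Psi_d$ is rounded down to a multiple of $\epsilon^2/8$. Then $\|g(x)-g(\tilde x)\|_I\le\epsilon/2$.

There are $O(\epsilon^{-2})$ possible values of $\Psi_d(\tilde x)$. The other coordinates of $\Psi(\tilde x)$ still lie in $[-2,2]^{d-1}$, which we divide into $C(\sqrt\kappa/\epsilon)^{d-1}$ cells of diameter at most $\epsilon/\sqrt\kappa$. By (5), moved points with the same value and the same cell have $g$-vectors within $\epsilon/2$. Choosing one moved point from each class gives the second bound. ∎

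**Lemma 7.** *Let $\mathcal A\subseteq[-1,1]^n$, $A\ge1$ and $D>2$. Suppose that, for all nonempty $I$ and $0<\epsilon\le1$, the set $\mathcal A$ is covered by at most $(A/\epsilon)^D$ balls of radius $\epsilon$ in $\|\cdot\|_I$. Then there is a sampling with $|S|=\tau$ and $p_i=\tau/n$, all of whose cohorts satisfy*
$$
\sup_{g\in\mathcal A}\Big|\frac1\tau\sum_{i\in S}g_i-\frac1n\sum_{i=1}^ng_i\Big|\le C_DA\,\tau^{-1/2-1/D}.
$$
*For $D=2$, this holds with an extra factor $\log(2\tau)$. If $n/\tau$ is a power of two, the sampling can be taken to be a block sampling.*

*Proof.* **Coloring.** We first show that every $I$ of even size $N$ has signs $\chi\in\{\pm1\}^I$ with
$$
\sum_{i\in I}\chi_i=0,\qquad \sup_{g\in\mathcal A}\Big|\sum_{i\in I}\chi_ig_i\Big|\le C_DAN^{1/2-1/D}. \tag{6}
$$
Start from $u=0\in\mathbb R^I$. Let $J$ be the set of coordinates with $|u_i|<1$, and suppose $m=|J|\ge48$. For $k\ge0$ put $\epsilon_k=2^{-k}A(m/48)^{-1/D}$. Let $T_k\subset\mathbb R^J$ be the centers of a minimal $\epsilon_k$-cover in $\|\cdot\|_J$. Then $|T_k|\le2^{kD}m/48$. This also holds if $\epsilon_k>1$, since one ball then suffices.

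For $k\ge1$, assign to each point of $T_k$ a parent in $T_{k-1}$ at Euclidean distance at most $3\epsilon_k\sqrt m$. Apply Fact 2 on $J$ with two kinds of constraints:

- threshold $0$ for the all-ones vector and for the points of $T_0$;
- threshold $c_k=4\sqrt{k(D+1)}$ for the difference between each point of $T_k$ and its parent.

The hypothesis holds because $1+\frac m{48}+\frac m{48}\sum_{k\ge1}2^{-k}\le\frac m{16}$. The update preserves $\sum_iu_i$. Following parents, and then passing to the limit, we see that it changes $\langle u,g\rangle$ by at most
$$
\sum_{k\ge1}3c_k\epsilon_k\sqrt m\le C_DAm^{1/2-1/D}\qquad\text{for every }g\in\mathcal A.
$$
Repeat until $m<48$. Since $m$ at least halves each time, the errors sum geometrically. The remaining coordinates have an integer sum of the same parity as their number, so they can be rounded to signs with that sum. This costs at most $96$ and proves (6). For $D=2$, the sum of errors has an extra factor $\log(2N)$.

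**Rounding.** Take $w\in[0,1]^n\cap2^{-K}\mathbb Z^n$ with $\sum_iw_i=\tau$. For $k=K,\dots,1$, let $I$ be the set of coordinates that are odd multiples of $2^{-k}$. Its size is even and at most $2^k\tau$. Add $\pm2^{-k}\chi$ to $w$ on $I$, with $\chi$ from (6) and a fair random sign.

Each step preserves the sum and the expectation of $w$, and keeps $w$ in $[0,1]^n$. The final vector is the indicator of a set of size $\tau$. The total change of $\langle w,g\rangle$ is at most
$$
\sum_{k\ge1}2^{-k}C_DA(2^k\tau)^{1/2-1/D}\le C_D'A\tau^{1/2-1/D},
$$
with an extra factor $\log(2\tau)$ if $D=2$. Let the initial vector tend to $(\tau/n)\mathbf 1$, take a convergent subsequence of the resulting laws, and divide by $\tau$.

If $n=2^K\tau$, start at $2^{-K}\mathbf 1$. The procedure is then recursive halving, and its equally likely outcomes partition $[n]$. ∎

### B.3 Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* After rescaling by a factor of three, it suffices to prove (4) on $[-1,1]^d$. Fix a coordinate vector $e$ and let $\ell=2^{-k}\delta$ with $k\ge0$. The functions $H_i(x)=\frac1\ell\int_0^\ell h_i(x+ue)\,du$ satisfy the hypotheses of Lemma 6 in direction $e$, with $\kappa=2/\ell$ and
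$$
g_i(x)=\frac{h_i(x+\ell e)-h_i(x)}\ell .
$$
Let $\mathcal A_{e,k}$ be the resulting set of vectors, and put $\mathcal A=\bigcup_{e,k}2^{-k/2}\mathcal A_{e,k}$. One ball covers all terms with $2^{-k/2}<\epsilon$. The covering number of $\mathcal A$ is therefore at most
$$
1+C\sum_{k\ge0}(2^k/\delta)^{(d-1)/2}(2^{k/2}\epsilon)^{-d-1}\le C\delta^{-(d-1)/2}\epsilon^{-d-1}.
$$
Apply Lemma 7 with $D=d+1$ and $A=C\delta^{-\beta}$. Since $\frac12+\frac1{d+1}=1-\beta$, every cohort satisfies
$$
|\Delta_S(x+2^{-k}\delta e)-\Delta_S(x)|\le\eta_0\,2^{-k/2}\delta,\qquad \eta_0=C\delta^{-\beta}\tau^{\beta-1},
$$
for all $x$ in the cube, all $e$ and all $k$.

Join $x$ to $y$ by $d$ axis-parallel segments. Split each into pieces of length $\delta$ and, by binary expansion, at most one piece of each length $2^{-k}\delta$ with $k\ge1$. Summing and using continuity gives $|\Delta_S(x)-\Delta_S(y)|\le\eta_0(\|x-y\|_1+3d\delta)$. ∎

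*Proof of Lemma 4.* We have $\|\nabla f_S(x_\star)\|=\|\nabla\Delta_S(x_\star)\|\le2\le2\mu$. By Fact 1,
$$
\|x_{t+1}-x_\star\|\le\frac{\|x_t-x_\star\|+2\gamma\mu}{1+\gamma\mu}.
$$
Hence all iterates lie within distance $2$ of $x_\star$, where (4) applies.

Condition on $x=x_t$ and write $x^+=x_{t+1}$. Strong convexity of the proximal objective gives
$$
(1+\gamma\mu)\|x^+-x_\star\|^2+\|x^+-x\|^2\le\|x-x_\star\|^2+2\gamma\big(f_S(x_\star)-f_S(x^+)\big).
$$
We also have $f(x^+)-f(x_\star)\ge\frac\mu2\|x^+-x_\star\|^2$. For $w=(x+\gamma\mu x_\star)/(1+\gamma\mu)$,
$$
\gamma\mu\|x^+-x_\star\|^2+\|x^+-x\|^2=(1+\gamma\mu)\|x^+-w\|^2+\frac{\gamma\mu}{1+\gamma\mu}\|x-x_\star\|^2.
$$
Combining these three relations yields
$$
(1+\gamma\mu)\|x^+-x_\star\|^2\le\frac{\|x-x_\star\|^2}{1+\gamma\mu}+2\gamma\big(\Delta_S(x_\star)-\Delta_S(x^+)\big)-(1+\gamma\mu)\|x^+-w\|^2.
$$
Since $\mathbb E\Delta_S(x_\star)=\mathbb E\Delta_S(w)=0$, we may replace $\Delta_S(x_\star)$ by $\Delta_S(w)$ in expectation. Apply (4) and maximize over $\|x^+-w\|$. The last two terms then contribute at most $2\gamma\eta\delta+\gamma^2\eta^2/(1+\gamma\mu)$. Therefore
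$$
\mathbb E\|x^+-x_\star\|^2\le\frac{\|x-x_\star\|^2+\gamma^2(\eta^2+2\eta\delta/\bar\gamma)}{(1+\gamma\mu)^2}.
$$
Unrolling this recursion proves the claim. ∎

### B.4 Upper Bounds in Theorems 1 and 5

**Theorem 1.** If $\Lambda=1$, use nice sampling. Otherwise set
$$
\nu=\Lambda^{1/(6d+2)}\tau^{-1/2}=\theta^{\frac{d-1}{3d+1}}\tau^{-\frac{d+3}{3d+1}}\le1,\qquad\delta=\bar\gamma\nu\le1.
$$
Lemma 3 gives $\eta=C(\theta/\nu)^\beta\tau^{\beta-1}=C\nu$. Lemma 4 then gives $\mathcal N\le C\bar\gamma\nu^2/\mu=C\Lambda^{1/(3d+1)}\mathcal N_0$.

**Theorem 5.** Recall that $\sigma_\star^2=\mathbb E\|\nabla\Delta_S(x_\star)\|^2$. Nice sampling handles the first regime. For the others, let $\mathcal A$ consist of the vectors $(\partial_jh_i(x))_{i\in[n]}$ with $j\in[d]$ and $x\in[-1,1]^d$. By Lemma 6, Lemma 7 applies both with $(D,A)=(d+1,C\kappa^\beta)$ and with $(D,A)=(d,C\sqrt\kappa)$. Squaring its bound gives the second and third regimes, respectively. ∎

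### B.5 Lower Bounds in Theorems 1 and 2

Divide the clients as evenly as possible among $4\tau$ *types*. Clients of the same type will have the same loss. The population share $\pi_a$ of type $a$ lies in $[\frac1{8\tau},\frac1{2\tau}]$.

For a cohort of an admissible sampling, let $v_a(S)$ be the total weight of type $a$ in $f_S$, minus $\pi_a$. At least $3\tau$ types are absent from $S$, so
$$
\sum_av_a(S)=0,\qquad\|v(S)\|^2\ge\frac{3\tau}{64\tau^2}\ge\frac1{25\tau}. \tag{7}
$$

**Lemma 8.** *There is an absolute constant $c_0>0$ such that the following holds, with $j$ uniform on $[m]$ and independent of $S$. There are $\xi_1,\dots,\xi_m\in\{\pm1\}^{4\tau}$ with*
$$
\operatorname{Prob}\Big(|\langle\xi_j,v(S)\rangle|\ge\frac1{10\sqrt\tau}\Big)\ge c_0
$$
*in each of these cases:*

*(a) $m=O(\tau)$, and $S$ is any fixed cohort of an admissible sampling;*

*(b) $m=O(\log2\tau)$, and $S$ is drawn from any stratified sampling.*

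*Proof.* (a) For uniform signs $\xi$ and $v\ne0$, we have $\mathbb E\langle\xi,v\rangle^4\le3\|v\|^4$. By Fact 4, $|\langle\xi,v\rangle|\ge\|v\|/2$ with probability at least $3/16$. This event is a disjoint union of two halfspaces. Fact 3 gives $O(\tau)$ sign vectors on which it has frequency at least $1/8$, for all $v$ at once. Now use (7).

(b) By Hoeffding's inequality and a union bound, there are $m=O(\log2\tau)$ sign vectors such that any two types receive different signs in at least $m/4$ of them. Let $w_l$ be the population share of cluster $l$, and put $W=\sum_lw_l^2\ge1/\tau$. If $a_l$ is the type drawn from cluster $l$, then
$$
Y:=\langle\xi_j,v(S)\rangle=\sum_lw_l\big(\xi_j(a_l)-\mathbb E[\xi_j(a_l)\mid j]\big).
$$
Two independent draws from cluster $l$ have the same type with probability at most $1/(2\tau w_l)$. The variance of a random sign is twice the probability that two independent copies differ. Averaging over $j$ therefore gives
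$$
\mathbb EY^2\ge\frac12\sum_lw_l^2\Big(1-\frac1{2\tau w_l}\Big)=\frac12\Big(W-\frac1{2\tau}\Big)\ge\frac W4.
$$
Given $j$, the summands of $Y$ are independent, centered and bounded by $2w_l$. Hence $\mathbb EY^4\le48W^2$. By Fact 4, $|Y|\ge\sqrt W/4$ with probability bounded below by an absolute constant. ∎

**The losses.** Let $c_1\le\frac12$ be a small constant. Put $b=c_1\Lambda^{1/(4d)}$ for Theorem 1 and $b=c_1$ for Theorem 2. In both cases let
$$
\rho=b\,(\theta\sqrt\tau)^{-1/2}\le b,\qquad \eta=\frac b{10\sqrt\tau}.
$$
The number of points of the grid $(\rho\mathbb Z)^{d-1}\times6b\mathbb Z$ in the ball of radius $\frac12$ is at least
$$
c\,\rho^{-(d-1)}b^{-1}=c\,b^{-d}\,\tau\,(\theta^{2d-2}\tau^{d-5})^{1/4}.
$$
This is at least $c\,c_1^{-d}\tau$ in the first case and $c\,c_1^{-d}\tau^{1/4}$ in the second. For small $c_1$ we can thus choose distinct grid points $z_1,\dots,z_m$ in this ball, with $m$ from the corresponding part of Lemma 8.

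Give type $a$ the convex $1$-Lipschitz loss
$$
x\mapsto\max_{j\in[m]}\Big\{\langle z_j,x\rangle-\tfrac12\|z_j\|^2+b\,\xi_j(a)\langle e_d,x-z_j\rangle\Big\}.
$$
We claim that piece $j$ attains the maximum whenever $\|x-z_j\|\le\rho/4$ and $|\langle e_d,x-z_j\rangle|\le\rho^2/(8b)$. Take $j'\ne j$ and put $D=\|z_j-z_{j'}\|\ge\rho$. Without the sign terms, piece $j$ exceeds piece $j'$ by at least $D^2/4$. If the two grid points have the same last coordinate, the sign terms change the difference by at most $\rho^2/4$. Otherwise $D\ge6b$, and they change it by at most $3bD/2\le D^2/4$. This proves the claim.

Convolve the losses with a smooth symmetric probability density of sufficiently small support. They now satisfy Assumption 1, and each still equals its piece $j$ near the plate
$$
P_j=\big\{x:\ \|x-z_j\|\le\rho/5,\ \ |\langle e_d,x-z_j\rangle|\le\rho^2/(10b)\big\}.
$$

**The regularizer.** Fix a sampling in the relevant class. By Lemma 8, there is a $j$ for which $Z(S):=b\langle\xi_j,v(S)\rangle$ satisfies $\operatorname{Prob}(|Z|\ge\eta)\ge c_0$. Translate $z_j$ to the origin. On $P_j$ we have $\nabla\Delta_S=Z(S)e_d$.

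Define $\varphi\in(0,\pi/4)$ and $\ell$ by
$$
2\sin^2\varphi=\bar\gamma\mu,\qquad\ell=\frac{\eta\sin\varphi}{2\mu}.
$$
Let $Q$ be the circular sector in $\operatorname{span}(e_1,e_d)$ with apex $0$, axis $e_1$, half-angle $\varphi$ and radius $\ell$. It lies in $P_j$, because
$$
\ell^2=\frac{\bar\gamma\eta^2}{8\mu}=\frac{\rho^2}{800\mu\sqrt\tau},\qquad\ell\sin\varphi=\frac{\bar\gamma\eta}4=\frac{\rho^2}{40b}.
$$
For $M\ge0$ take
$$
r(x)=\frac\mu2\|x\|^2-\langle\nabla h(0),x\rangle+M\operatorname{dist}(x,Q)^2.
$$
Then $x_\star$ is the apex, and Assumption 2 holds.

**The dynamics.** First let $M=\infty$, so that the penalty is the constraint $x\in Q$. Start at $x_0=0$ and write $Z_t=Z(S_t)$. The iteration becomes
$$
x_{t+1}=\Pi_Q\Big(\frac{x_t-\gamma Z_te_d}{1+\gamma\mu}\Big).
$$
Projection onto $Q$ is projection onto the cone generated by $Q$, followed by radial truncation. Hence $\|\Pi_Q(w)\|\ge\min\{\ell,\langle w,u\rangle\}$ for every unit vector $u$ of that cone.

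Choose $u=\cos\varphi\,e_1\pm\sin\varphi\,e_d$, with the sign opposite to that of $Z_t$. Since $x_t\in Q$, we have $\langle x_t,u\rangle\ge\|x_t\|\cos2\varphi$. Put $\lambda=\cos2\varphi/(1+\gamma\mu)$. From $2\sin^2\varphi\le\gamma\mu$ we get $1-\lambda\le2\bar\gamma\mu$, so $(1-\lambda)\ell\le\bar\gamma\eta\sin\varphi$. Using also $\|x_t\|\le\ell$, we obtain
$$
\|x_{t+1}\|\ge\min\big\{\ell,\ \lambda\|x_t\|+\bar\gamma|Z_t|\sin\varphi\big\}\ge\lambda\|x_t\|+(1-\lambda)\,\ell\,\mathbf 1_{\{|Z_t|\ge\eta\}}. \tag{8}
$$
It follows that $\liminf_t\mathbb E\|x_t\|\ge c_0\ell$.

As $M\to\infty$, each of the finitely many penalized proximal maps converges pointwise to the constrained one. All are $1$-Lipschitz, so their largest error $\epsilon_M$ on the compact set $Q$ tends to zero. By Fact 1, trajectories driven by the same cohorts stay within $\epsilon_M/(\bar\gamma\mu)$ of each other at all times. For a large finite $M$, Jensen's inequality now gives
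$$
\mathcal N\ge\frac{c_0^2\ell^2}4=\frac{c_0^2}{3200}\,b^2\,\mathcal N_0.
$$
This proves both lower bounds. The dimension entered only through the grid count. To get absolute constants, place the grid in $\operatorname{span}(e_1,\dots,e_4,e_d)$ for Theorem 1 with $d\ge5$, and in $\operatorname{span}(e_1,e_d)$ for Theorem 2.

**Quadratic regularizers.** Let $\gamma\ge1/\mu$ and $M=0$. The plate contains the ball of radius $\rho^2/(10b)=\bar\gamma\eta$ around the origin. Either $x_{t+1}$ lies outside this ball, or its optimality condition reads $(1+\gamma\mu)x_{t+1}=x_t-\gamma Z_te_d$. In both cases, $|Z_t|\ge\eta$ implies $\|x_t\|+\|x_{t+1}\|\ge\bar\gamma\eta$. Since $\bar\gamma\ge1/(2\mu)$, we get $\mathcal N\ge c_0\bar\gamma^2\eta^2/4\ge c\,b^2\mathcal N_0$. ∎

### B.6 Lower Bound in Theorem 5

Every point of the unit ball is $x_\star$ for some quadratic $r$. By (7), it therefore suffices to construct losses $h^{(a)}$ for $4\tau$ types, and a random point $X$ in that ball, such that
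$$
\mathbb E_X\Big(\sum_av_a\,\partial_dh^{(a)}(X)\Big)^2\ge c\,\Gamma\,\|v\|^2\qquad\text{whenever }\sum_av_a=0. \tag{9}
$$
Here $\Gamma$ is the factor multiplying $G^2/\tau$ in the theorem. Surplus types may be discarded. We may also allow Lipschitz constant $C$, smoothness $C\kappa$ and $\|X\|\le C$, since replacing each loss by $h^{(a)}(Cx)/C^3$ then restores the normalization.

**The losses.** Write $x=(y,s)\in\mathbb R^{d-1}\times\mathbb R$. Let $q,\Omega,J$ be powers of two with $J\le\Omega$, and put $\ell=1/(q^2\Omega)$. Fix a smooth function $\psi:\mathbb R^{d-1}\to[0,1]$ that equals $1$ on $[0,1]^{d-1}$ and is supported in $(-1,2)^{d-1}$. For $P\in[q]^{d-1}$ let $z_P=qy-3P$. As functions of $y$, the $\psi(z_P)$ have disjoint supports inside a fixed bounded set.

A type is a triple $a=(\alpha,B,\zeta)$, where:

- $\alpha\in[\Omega]^{d-1}$;
- $B$ is one of the $\Omega/J$ consecutive intervals of length $J$ that partition $[\Omega]$;
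- $\zeta$ is a row of a fixed Hadamard matrix of order $q^{d-1}J$, with columns indexed by $(P,j)\in[q]^{d-1}\times B$.

There are $\Omega^dq^{d-1}$ types. Let $\Phi$ be the $C^1$ function that vanishes on $(-\infty,0]$ and has $\Phi''=4\cdot\mathbf 1_{[0,1/4]}$, so that $0\le\Phi'\le1$. Define, for $j\in B$,
$$
u_j(y)=\ell\Big[2j+\sum_P\psi(z_P)\Big(\langle\alpha,z_P\rangle+\frac{1+\zeta_{P,j}}2\Big)\Big],
$$
and let
$$
h^{(a)}(y,s)=\frac\ell J\sum_{j\in B}\Phi\Big(\frac{s-u_j(y)}\ell\Big)+C_1\sqrt{1+\|y\|^2}.
$$
The first and second derivatives of $u_j$ are bounded by $C\ell\Omega q^2=C$ and vanish outside the bounded set. So $h^{(a)}$ is $C$-Lipschitz, and its gradient is Lipschitz.

The Hessian of the first term of $h^{(a)}$ is, almost everywhere,
$$
\frac1{J\ell}\sum_{j\in B}\Phi''(\cdot)\,n_jn_j^\top-\frac1J\sum_{j\in B}\Phi'(\cdot)\,\nabla^2u_j,\qquad n_j=(-\nabla u_j,1).
$$
A large constant $C_1$ therefore makes $h^{(a)}$ convex. Since $u_{j+1}-u_j\ge\ell$, at most one $\Phi''$ term is nonzero at any point. Thus $h^{(a)}$ is $Cq^2\Omega/J$-smooth.

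**The test point.** Choose $P$ uniformly, $z=z_P$ uniformly in $[0,1]^{d-1}$, and $\sigma=s/\ell$ uniformly in $[0,(d+3)\Omega]$. For fixed $P$,
$$
F(z,\sigma):=\sum_av_a\,\partial_dh^{(a)}=\sum_\alpha\sum_{k=2}^{2\Omega+1}c_{\alpha,k}\,\Phi'(\sigma-k-\langle\alpha,z\rangle).
$$
The coefficients sum to $\sum_av_a=0$, and for $j\in B$ they satisfy
$$
c_{\alpha,2j+1}-c_{\alpha,2j}=\frac1J\sum_\zeta\zeta_{P,j}\,v_{\alpha,B,\zeta}. \tag{10}
$$
Because they sum to zero, $F(z,\cdot)$ vanishes outside $[0,(d+3)\Omega]$. Its Fourier transform in $\sigma$ is
$$
\widehat F(z,\omega)=\frac{\widehat{\Phi''}(\omega)}{2\pi i\omega}\sum_{\alpha,k}c_{\alpha,k}\,e^{-2\pi i\omega(k+\langle\alpha,z\rangle)}.
$$
For $\omega\in[1,2]$ we have $|\widehat{\Phi''}(\omega)|=\frac{\sin(\pi\omega/4)}{\pi\omega/4}\ge\frac2\pi$.

Apply Plancherel's identity and keep only the region $\omega\in[1,2]$, $z\in[0,1/\omega]^{d-1}$. Integrating in $z$ removes the cross terms between different $\alpha$. After bounding the remaining powers of $\omega$ by constants, integrating in $\omega$ removes those between different $k$. Hence
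$$
\mathbb E[F^2\mid P]\ge\frac c\Omega\sum_{\alpha,k}c_{\alpha,k}^2\ge\frac c{2\Omega}\sum_{\alpha,j}(c_{\alpha,2j+1}-c_{\alpha,2j})^2.
$$
Insert (10), average over $P$, and use orthogonality of the Hadamard rows. This gives
$$
\mathbb EF^2\ge\frac{c}{\Omega J^2q^{d-1}}\cdot q^{d-1}J\,\|v\|^2=\frac c{\Omega J}\|v\|^2.
$$

**The parameters.** Start from the following values, all of which are at least one. Round each up to a power of two, and then double $\Omega$.

| Regime | $\Omega$ | $J$ | $q$ |
|---|---|---|---|
| $\tau\le\kappa^{(d-1)/2}$ | $1$ | $1$ | $\sqrt\kappa$ |
| $\kappa^{(d-1)/2}\le\tau\le\kappa^d$ | $(\tau^2/\kappa^{d-1})^{1/(d+1)}$ | $1$ | $(\kappa^d/\tau)^{1/(d+1)}$ |
| $\tau\ge\kappa^d$ | $\tau^{1/d}$ | $\tau^{1/d}/\kappa$ | $1$ |

In each regime, $J\le\Omega$, the number of types is at least $2^d\tau\ge4\tau$, the smoothness is at most $C\kappa$, and $1/(\Omega J)\ge c\,\Gamma$. This proves (9) and completes the proof of Theorem 5. ∎
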